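# Sketching-based Preconditioners for All Diagonal Regularizers at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic programs with Hessian $A^\top A+\Lambda$, where $\Lambda$ is a positive diagonal $d\times d$ matrix, and the preconditioner $A^\top S^\top SA+\Lambda$ formed from a sketch with $m$ rows. When $\Lambda$ is fixed before $S$ is drawn, $m$ may be taken proportional to the effective dimension $d_e$. This guarantee is lost when $\Lambda$ is chosen after seeing the sketch. We ask how many rows are needed to serve all diagonal regularizers simultaneously, and we find that the answer depends on the solver. To keep the condition number bounded, order $d_e\log(ed/d_e)$ rows are sufficient and, in the worst case, necessary. Our main result is that the preconditioned conjugate gradient method does not need these extra rows. With one Gaussian sketch, and for all $\Lambda$ at once, its relative error after $t$ iterations is at most $(ed/d_e)^{O(1)}\,((1+\gamma)d_e/m)^t$, where $\gamma>0$ is arbitrary and $d_e$ is larger than a constant. This is the optimal rate for a single regularizer, and we show that the polynomial factor cannot be removed. The proof shows that no choice of $\Lambda$ moves more than $O(\log(ed/d_e))$ eigenvalues away from the Marchenko–Pastur interval. The upper bounds extend to positive combinations of arbitrary quadratic penalties.

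## 1. Introduction

This paper concerns the regularized quadratic program
$$
x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\ \tfrac12\langle x,Hx\rangle-b^\top x,\qquad H=A^\top A+\Lambda, \tag{1.1}
$$
where $A\in\mathbb R^{n\times d}$ and $\Lambda\succ0$ is diagonal. Given a random matrix $S\in\mathbb R^{m\times n}$, one can use
$$
H_S:=A^\top S^\top SA+\Lambda
$$
as a preconditioner, either in gradient descent, which gives the iterative Hessian sketch (IHS) [20], or in the conjugate gradient method (PCG). The required sketch size is governed by the effective dimension
$$
d_e(\Lambda):=\operatorname{tr}\big(AH^{-1}A^\top\big),
$$
see [1, 5, 18]. Lacotte and Pilanci [12] treat (1.1) with a general diagonal $\Lambda$ and obtain sharp constants for Gaussian embeddings. Their bounds imply that the PCG error $\delta_t=\frac12\|x_t-x^*\|_H^2$ decays essentially as $(d_e/m)^t$. In the unregularized limit, no preconditioned first-order method has a better rate [11].

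In these results $\Lambda$ is fixed first and $S$ is drawn afterwards. The opposite order is also natural. One may store $SA$ and tune a separate penalty for each feature on it. One may also reuse $SA$ across the steps of an inexact Newton or reweighted least-squares method, where $\Lambda$ is a function of iterates that were computed with $S$. The same issue arises for the Newton systems $A^\top WA+\nu^2I$ of generalized linear models, whose dual form $AA^\top+\nu^2W^{-1}$ has a changing diagonal regularizer. Linear sketches can fail on inputs that depend on them [9, 23]. This leads to the following question.

*How large must one sketch be in order to precondition every diagonal $\Lambda$ with $d_e(\Lambda)\le k$?*

For the scalar path $\Lambda=\nu^2I$, one sketch suffices [16], because a spectral approximation survives an increase of $\nu$. The set $\{\Lambda: d_e(\Lambda)\le k\}$ has no smallest element, so this argument does not apply. A grid over its $d$ parameters gives nothing better than the trivial choice $m\gtrsim d$. Later work has reduced the cost of applying sketched preconditioners [6] and has considered sketches smaller than $d_e$ [7]. We are not aware of an earlier guarantee that is uniform in $\Lambda$ with $m\ll d$.

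The closest results concern subsets of columns, which correspond to entries $\Lambda_{ii}\in\{0,\infty\}$. Embedding all spans of $k$ columns is the restricted isometry property adapted to $A$, and it holds with $O(k\log(ed/k))$ rows [4]. Magen and Zouzias [15] showed that $O(k+\log d)$ rows suffice to preserve the normalized volumes of all $k$-subsets. Our main result is a saving of the same kind for an iterative solver, over the whole continuum of regularizers.

### 1.1. Notations

The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\kappa(\cdot)$ is the condition number. A Gaussian embedding has i.i.d. $\mathcal N(0,1/m)$ entries. We set
$$
M:=AH^{-1}A^\top,\qquad C_S:=H^{-1/2}H_SH^{-1/2},\qquad \mathcal I_\rho:=\big[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2\big].
$$
Thus $0\preceq M\preceq I$ and $d_e=\operatorname{tr}M$. In [12] this trace is divided by $\|M\|_2$, which only makes it larger. We will use the identities
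$$
C_S-I=Y^\top(S^\top S-I)Y,\qquad YY^\top=M,\qquad\text{where } Y=AH^{-1/2}. \tag{1.2}
$$
The eigenvalues of $C_S$ are $\lambda_1,\dots,\lambda_d$. Constants written $c_\gamma$ depend only on $\gamma$ and may differ between statements.

### 1.2. Overview of the Contributions

**One sketch for all regularizers.** We prove that a single Gaussian embedding satisfies, with high probability,
$$
\frac{\delta_t}{\delta_0}\le\Big(\frac{ed}{d_e}\Big)^{c_\gamma}\Big(\frac{(1+\gamma)\,d_e}{m}\Big)^t \tag{1.3}
$$
for PCG, simultaneously for all $b$, $x_0$, $t$ and all diagonal $\Lambda$ whose effective dimension exceeds a constant (Corollary 4.2). Allowing $\Lambda$ to depend on $S$ therefore costs $O(\log(ed/d_e))$ additional iterations and leaves the rate unchanged. The effective dimension can be tested from the sketch, also uniformly in $\Lambda$ (Proposition 4.3).

**Uniform control of the whole spectrum.** The bound (1.3) cannot come from a condition number estimate. For $A=I_d$ and any matrix $S$ with $m=O(k)$ rows, some $\Lambda$ with $d_e\le k$ makes $\kappa(C_S)$ polynomially large in $d/k$ (Proposition 5.1). We control the intermediate eigenvalues instead, a direction that is mentioned but not pursued in [12, Section 3.2]. Theorem 3.2 bounds the number of eigenvalues outside $\mathcal I_\rho$ and their total distance to it.

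The proof has two steps. First, all the matrices $M$ are dominated, up to a factor close to one, by mixtures of a fixed finite family (Lemma 2.1). Second, a decomposition into a bounded part and a few outliers passes from a finite family to its convex hull with almost no loss (Theorem 3.3).

**Lower bounds.** Proposition 5.1 shows that the factor $\log(ed/k)$ in the sketch size is necessary for a bounded condition number. Theorem 5.2 shows that the polynomial factor in (1.3) is necessary.

### 1.3. Open Questions

We prove (1.3) for Gaussian embeddings and in exact arithmetic. For fast transforms we only obtain a uniform condition number bound, at a larger sketch size (Proposition 3.1). It is open whether (1.3) holds for them. We have not determined the best exponent $c_\gamma$, and the constants in our proofs are far from optimized.

## 2. Preliminaries

### 2.1. Known Results

We use the following facts.

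**(F1)** [12, Theorem 3.3]. PCG with preconditioner $H_S$ satisfies
$$
\delta_t=\tfrac12\min_Q\|Q(C_S^{-1})H^{1/2}(x_0-x^*)\|_2^2,
$$
where $Q$ ranges over polynomials of degree at most $t$ with $Q(0)=1$.

**(F2)** [12, Theorem 5.2]. Let $S$ be a Gaussian embedding, and let $V$ be fixed with $\|V\|_2\le1$ and $\|V\|_F^2\le r$. If $\sigma\le1$ and $\sigma\sqrt m\ge\sqrt{r+1}+\sqrt{8\log(16/\delta)}$, then with probability at least $1-\delta$,
$$
-(2\sigma-\sigma^2)I\preceq V^\top(S^\top S-I)V\preceq(2\sigma+\sigma^2)I. \tag{2.1}
$$
The cited theorem is stated for sets of radius exactly one. We apply it after raising the top singular value of $V$ to one, which accounts for $r+1$.

**(F3)** Gaussian isoperimetry [14]. If $\mathcal G$ is closed and $\mathbb P(S\in\mathcal G)\ge1/2$, then the Frobenius distance from $S$ to $\mathcal G$ exceeds $h$ with probability at most $e^{-mh^2/2}$.

**(F4)** Lidskii's inequality [3]. For symmetric $X,X'$ with ordered eigenvalues, $\sum_i|\lambda_i(X)-\lambda_i(X')|\le\|X-X'\|_*$.

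We also recall that $YY^\top\preceq WW^\top$ implies $Y=WU$ with $\|U\|_2\le1$.

### 2.2. Families of Regularizers

Fix $L_1,\dots,L_N\succeq0$ with $\sum_jL_j\succ0$, and consider the family
$$
\mathcal F:=\Big\{\textstyle\sum_{j=1}^Nw_jL_j:\ w\in(0,\infty)^N\Big\}.
$$
The diagonal family corresponds to $L_j=e_je_j^\top$. For an integer $r\ge1$, define
$$
\mathcal A_r:=\big\{\alpha\in\mathbb Z_{\ge0}^N:\ \alpha_j\le\operatorname{rank}L_j,\ \ d-r\le|\alpha|\le d\big\},\qquad K_r:=|\mathcal A_r|,
$$
where $|\alpha|=\sum_j\alpha_j$. We always have $K_r\le\binom{d+N}{N}$. If $\sum_j\operatorname{rank}L_j=d$, as for diagonal or groupwise penalties, counting the deficits $\operatorname{rank}L_j-\alpha_j$ gives $K_r\le\binom{N+r}{r}$.

**Lemma 2.1.** *There are matrices $P_\alpha$, depending only on $A,L_1,\dots,L_N$, with $0\preceq P_\alpha\preceq I_n$ and $\operatorname{tr}P_\alpha\le d-|\alpha|$, such that the following holds. For each $\Lambda\in\mathcal F$ there is a probability vector $p$ with*
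$$
\mathbb P(\xi<r)\,M\ \preceq\ \sum_{\alpha\in\mathcal A_r}p_\alpha P_\alpha\ \preceq\ M\qquad\text{for all } r\ge1. \tag{2.2}
$$
*Here $\xi$ is a sum of independent Bernoulli variables whose means are the eigenvalues of $M$. For the diagonal family, $P_\alpha$ is the orthogonal projector onto a span of at most $d-|\alpha|$ columns of $A$.*

Note that $\mathbb E\xi=d_e$ and $\operatorname{Var}\xi\le d_e$. For diagonal $\Lambda$, the identity behind this lemma is known from determinantal and volume sampling [17, 21]. What matters here is that the $P_\alpha$ do not depend on $\Lambda$, and that truncating the mixture costs only a scalar factor.

### 2.3. Proof of Lemma 2.1

Write $L_j=\sum_{i\in I_j}l_il_i^\top$, with disjoint index sets of sizes $|I_j|=\operatorname{rank}L_j$. Let $J$ index a linearly independent set of these vectors. Put $\alpha(J)_j=|J\cap I_j|$, let $g_J$ be the Gram determinant of $(l_i)_{i\in J}$, and let $O_J$ be an orthonormal basis of their orthogonal complement. For any symmetric $Z$,
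$$
\det(A^\top ZA+\Lambda)=\sum_Jw^{\alpha(J)}\,g_J\det(O_J^\top A^\top ZAO_J). \tag{2.3}
$$
To see this, give each $l_il_i^\top$ its own weight. The determinant is affine in each weight. The coefficient indexed by $J$ is found by sending the weights in $J$ to infinity and the others to zero, and it vanishes for dependent sets.

Let $c_J=g_J\det(O_J^\top A^\top AO_J)$ and $\pi_J=c_Jw^{\alpha(J)}/\det H$. Taking $Z=I$ shows that $\sum_J\pi_J=1$. If $c_J=0$, the corresponding term in (2.3) vanishes for every $Z$. Otherwise, let $\Pi_J$ be the projector onto the range of $AO_J$, which has dimension $d-|J|$.

Take $Z=z(I+s\,yy^\top)$ in (2.3) and divide by $\det H$. This gives
$$
\det\big(I-M+zM+sz\,M^{1/2}yy^\top M^{1/2}\big)=\sum_J\pi_Jz^{d-|J|}\big(1+s\,y^\top\Pi_Jy\big).
$$
Let $M=\sum_i\mu_iu_iu_i^\top$ be an eigenvalue decomposition. Comparing the coefficients of $s$ for all $y$, we get
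$$
\sum_J\pi_Jz^{d-|J|}\Pi_J=\sum_iz\mu_i\prod_{l\ne i}(1-\mu_l+z\mu_l)\;u_iu_i^\top .
$$
Summing the coefficients of $z^0,\dots,z^r$ yields
$$
\sum_{d-|J|\le r}\pi_J\Pi_J=\sum_i\mu_i\,\mathbb P(\xi^{(i)}<r)\,u_iu_i^\top,
$$
where $\xi^{(i)}\le\xi$ omits the $i$-th Bernoulli variable. The right-hand side lies between $\mathbb P(\xi<r)M$ and $M$.

Finally, set
$$
p_\alpha=\sum_{\alpha(J)=\alpha}\pi_J,\qquad P_\alpha=\frac{\sum_{\alpha(J)=\alpha}c_J\Pi_J}{\sum_{\alpha(J)=\alpha}c_J},
$$
with $P_\alpha=0$ if the denominator vanishes. These matrices do not depend on $w$. In the diagonal case $\alpha$ determines $J$, and $\Pi_J$ projects onto the span of the columns outside $J$. ∎

## 3. Uniform Embedding Properties

We start with a deterministic statement about the extreme eigenvalues. For a set $T$ of columns of $A$, let $P_T$ be the projector onto their span. Define the restricted isometry constants $\theta_s:=\max_{|T|\le s}\|P_T(S^\top S-I)P_T\|_2$.

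**Proposition 3.1.** *For every $A$, every $S$ and every integer $k\ge1$,*
$$
\theta_k\ \le\ \sup\big\{\|C_S-I\|_2:\ \Lambda\succ0\text{ diagonal},\ d_e(\Lambda)\le k\big\}\ \le\ 2\,\theta_{4k}.
$$

No assumption is made on the conditioning or coherence of $A$. The result applies to any embedding that preserves unions of subspaces, including randomized Hadamard transforms [10]. For $A=I_d$ it is close to known transfer principles from sparse to approximately sparse vectors [22].

The next theorem remains informative when $m$ is too small for $\theta_k$ to be bounded.

**Theorem 3.2.** *Let $\gamma\in(0,1/2]$, $\rho\in(0,1-\gamma]$ and $\delta\in(0,1)$, and let $k\ge c_\gamma$ be an integer. Let $S$ be a Gaussian embedding with $m\ge(1+\gamma)k/\rho$, and set*
$$
\Theta:=\frac{\log(K_{2k}/\delta)}{\rho m}.
$$
*With probability at least $1-\delta$, every $\Lambda\in\mathcal F$ with $d_e(\Lambda)\le k$ satisfies*
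$$
\#\{i:\lambda_i\notin\mathcal I_\rho\}\le c_\gamma\Theta,\qquad\sum_{i=1}^d\operatorname{dist}(\lambda_i,\mathcal I_\rho)\le c_\gamma\sqrt\rho\,\Theta. \tag{3.1}
$$

For the diagonal family with $k\le d$ and $\delta=e^{-k}$, the bound $K_{2k}\le\binom{d+2k}{2k}$ gives
$$
\Theta\le\frac{4k\log(ed/k)}{\rho m}\le4\log(ed/k). \tag{3.2}
$$
In particular, $m=O(k\log(ed/k)/\rho)$ rows make $c_\gamma\Theta<1$, and then no eigenvalue leaves $\mathcal I_\rho$.

Theorem 3.2 follows from Lemma 2.1 and a general result about convex hulls.

**Theorem 3.3.** *Let $P_1,\dots,P_K$ satisfy $0\preceq P_\alpha\preceq I_n$ and $\operatorname{tr}P_\alpha\le r$, and let $S$ be a Gaussian embedding. Let $q\ge2$ be an integer, and suppose that $\sigma\le1$ and $\sigma\sqrt m\ge\sqrt{r+1}+\sqrt{8\log(32(q+1))}$. Set*
$$
a_\pm=2\sigma\pm\sigma^2,\qquad h^2=\frac{2\,(q\log K+\log(1/\delta))}{m}.
$$
*With probability at least $1-\delta$, the following holds for all probability vectors $p$ and all $Y$ with $YY^\top\preceq\sum_\alpha p_\alpha P_\alpha$. There are symmetric matrices $B,F,R$ with $Y^\top(S^\top S-I)Y=B+F+R$ and*
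$$
-\Big(a_-+\frac{4\sigma}{q-1}\Big)I\preceq B\preceq\Big(a_++\frac{4\sigma}{q-1}\Big)I,\qquad\|F\|_F\le8h,\qquad\|R\|_*\le h^2 .
$$

The size $K$ of the family affects only $F$ and $R$. As in Maurey's empirical method [19], the proof samples $q$ indices from $p$. A constant number of samples cannot approximate the mixture in operator norm, and we do not try to do so. We average over all samples instead, and use only pairs of independent indices.

### 3.1. Proofs of Results in Section 3

#### 3.1.1. Proof of Proposition 3.1

Let $E=S^\top S-I$. By (1.2), $\|C_S-I\|_2=\|M^{1/2}EM^{1/2}\|_2$, and $M=I-(I+A\Lambda^{-1}A^\top)^{-1}$. Given $|T|\le k$, put $\Lambda_{ii}=\epsilon$ on $T$ and let the other entries tend to infinity. The limit of $M$ has trace less than $k$, and it tends to $P_T$ as $\epsilon\to0$. This proves the first inequality.

For the second, Markov's inequality gives $\mathbb P(\xi<2k)\ge1/2$. By Lemma 2.1, $Y=\sqrt2\,WU$ with $\|U\|_2\le1$, where $W$ has blocks $\sqrt{p_\alpha}P_\alpha$ for $\alpha\in\mathcal A_{2k}$. Since $\|P_\alpha EP_\beta\|_2\le\theta_{4k}$, every block vector $x=(x_\alpha)$ satisfies
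$$
|x^\top W^\top EWx|\le\theta_{4k}\Big(\sum_\alpha\sqrt{p_\alpha}\,\|x_\alpha\|_2\Big)^2\le\theta_{4k}\|x\|_2^2.\qquad∎
$$

#### 3.1.2. Proof of Theorem 3.3

*Step 1: a nearby good sketch for each tuple.* Let $V_\alpha=P_\alpha^{1/2}$. For $\mathbf a=(\alpha_1,\dots,\alpha_q)\in[K]^q$, set
$$
V_{\mathbf a}=q^{-1/2}[V_{\alpha_1},\dots,V_{\alpha_q}].
$$
This matrix has operator norm at most $1$ and squared Frobenius norm at most $r$. Let $\mathcal G_{\mathbf a}$ be the set of $m\times n$ matrices that satisfy (2.1) for each of $V_{\mathbf a},V_{\alpha_1},\dots,V_{\alpha_q}$. By (F2) with failure probability $1/(2(q+1))$, we have $\mathbb P(S\in\mathcal G_{\mathbf a})\ge1/2$.

By (F3) and a union bound, with probability at least $1-K^qe^{-mh^2/2}=1-\delta$, every tuple $\mathbf a$ has a matrix
$$
S_{\mathbf a}\in\mathcal G_{\mathbf a}\quad\text{with}\quad\|S-S_{\mathbf a}\|_F\le h.
$$
Fix such an $S$ and such matrices $S_{\mathbf a}$, and write $E_{\mathbf a}=S_{\mathbf a}^\top S_{\mathbf a}-I$. No further randomness of $S$ is used, so $p$ may depend on $S$.

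*Step 2: truncation.* Let $G_\alpha$ be the Frobenius projection of $SV_\alpha$ onto the convex set $\{G:\|G\|_2\le2\}$. If $\alpha$ occurs in $\mathbf a$, then $\|S_{\mathbf a}V_\alpha\|_2\le1+\sigma\le2$, so $S_{\mathbf a}V_\alpha$ belongs to this set. The projection is a nearest point and is nonexpansive. Hence
$$
\|G_\alpha-SV_\alpha\|_F\le h,\qquad\|G_\alpha-S_{\mathbf a}V_\alpha\|_F\le h.
$$
It follows that, whenever $\alpha$ and $\beta$ both occur in $\mathbf a$,
$$
\big\|G_\alpha^\top G_\beta-V_\alpha V_\beta-V_\alpha E_{\mathbf a}V_\beta\big\|_F\le4h. \tag{3.3}
$$

*Step 3: averaging.* Fix $p$ and discard the indices with $p_\alpha=0$. Let $\alpha_1,\dots,\alpha_q$ be independent with law $p$, and define
$$
B_{\alpha\beta}=\frac1{q(q-1)}\sum_{s\ne t}\mathbb E\big[V_\alpha E_{\mathbf a}V_\beta\ \big|\ \alpha_s=\alpha,\ \alpha_t=\beta\big].
$$
Let $\mathbf B$ be the symmetric matrix with blocks $\sqrt{p_\alpha p_\beta}\,B_{\alpha\beta}$. For a unit vector $\mathbf x=(\sqrt{p_\alpha}\,x_\alpha)_\alpha$,
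$$
\mathbf x^\top\mathbf B\mathbf x=\frac1{q(q-1)}\,\mathbb E\sum_{s\ne t}x_{\alpha_s}^\top V_{\alpha_s}E_{\mathbf a}V_{\alpha_t}x_{\alpha_t}.
$$
Put $y=(x_{\alpha_1},\dots,x_{\alpha_q})$, so that $\mathbb E\|y\|_2^2=q$. The sum over all pairs $(s,t)$ equals $q\,y^\top V_{\mathbf a}^\top E_{\mathbf a}V_{\mathbf a}y$, which lies in $q\|y\|_2^2\,[-a_-,a_+]$. The sum over $s=t$ lies in $\|y\|_2^2\,[-a_-,a_+]$. Subtracting, we obtain
$$
-\frac{qa_-+a_+}{q-1}\le\mathbf x^\top\mathbf B\mathbf x\le\frac{qa_++a_-}{q-1}.
$$
Since $a_++a_-=4\sigma$, these are the bounds claimed for $B$.

*Step 4: the decomposition.* Let $\mathbf W$ and $\mathbf G$ be the block rows with blocks $\sqrt{p_\alpha}V_\alpha$ and $\sqrt{p_\alpha}G_\alpha$, and let $\mathbf D=S\mathbf W-\mathbf G$. Step 2 gives $\|\mathbf G\|_2\le2$ and $\|\mathbf D\|_F\le h$. By (3.3), convexity of the norm, and $\sum_{\alpha,\beta}p_\alpha p_\beta=1$,
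$$
\|\mathbf G^\top\mathbf G-\mathbf W^\top\mathbf W-\mathbf B\|_F\le4h.
$$
Therefore $\mathbf W^\top(S^\top S-I)\mathbf W=\mathbf B+\mathbf F+\mathbf D^\top\mathbf D$, where
$$
\mathbf F=(\mathbf G^\top\mathbf G-\mathbf W^\top\mathbf W-\mathbf B)+\mathbf G^\top\mathbf D+\mathbf D^\top\mathbf G .
$$
We have $\|\mathbf F\|_F\le8h$ and $\|\mathbf D^\top\mathbf D\|_*\le h^2$. Finally, $YY^\top\preceq\mathbf W\mathbf W^\top$ gives $Y=\mathbf WU$ with $\|U\|_2\le1$, and the map $X\mapsto U^\top XU$ preserves all three bounds. ∎

#### 3.1.3. Proof of Theorem 3.2

Set
$$
s=\sqrt\rho,\quad\epsilon=\frac{\gamma^2}{110},\quad r=\lceil(1+\epsilon)k\rceil\le2k,\quad q=\lceil1/\epsilon\rceil+1,\quad\sigma=\frac{s}{\sqrt{1+\gamma/2}}.
$$
Then $\sigma^2m\ge(1+0.4\gamma)k$. For $k\ge c_\gamma$, Theorem 3.3 therefore applies to $(P_\alpha)_{\alpha\in\mathcal A_r}$, with $h^2\le2q\rho\Theta$. We work on its event.

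Let $d_e(\Lambda)\le k$. Chebyshev's inequality gives $\mathbb P(\xi\ge r)\le1/(\epsilon^2k)\le\epsilon/2$ for $k\ge c_\gamma$. By Lemma 2.1, $M/(1+\epsilon)$ is dominated by a convex combination of the $P_\alpha$, $\alpha\in\mathcal A_r$. By (1.2),
$$
C_S=I+(1+\epsilon)(B+F+R),
$$
with $B,F,R$ as in Theorem 3.3. The spectrum of $I+(1+\epsilon)B$ lies in
$$
\big[(1-\sigma)^2-11\epsilon s,\ (1+\sigma)^2+11\epsilon s\big].
$$
We have $s-\sigma\ge\gamma s/5$ and $1-s\ge\gamma/2$. Thus both $(1+s)^2-(1+\sigma)^2$ and $(1-\sigma)^2-(1-s)^2$ are at least $\gamma^2s/5$. With $\eta=\gamma^2s/20$, this spectrum lies inside $\mathcal I_\rho$ at distance at least $2\eta$ from its endpoints.

Split $(1+\epsilon)F=F_1+F_2$, where $F_1$ keeps the eigenvalues of modulus at most $\eta$. Then
$$
\|F_2\|_*\le\|(1+\epsilon)F\|_F^2/\eta\le256h^2/\eta.
$$
The matrix $C_0=I+(1+\epsilon)B+F_1$ has its spectrum inside $\mathcal I_\rho$ at distance at least $\eta$ from the endpoints, and $\|C_S-C_0\|_*\le258h^2/\eta$. By (F4), the sum in (3.1) is at most $258h^2/\eta$, and the count is at most $258h^2/\eta^2$. Substituting $h^2\le2q\rho\Theta$ proves the claim. ∎

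## 4. Convergence Guarantees for the Preconditioned Conjugate Gradient Method

Conjugate gradients can remove isolated eigenvalues at a small cost [2]. Combined with (3.1), this gives our main result.

**Theorem 4.1.** *On the event of Theorem 3.2, PCG satisfies*
$$
\delta_t\le4\,e^{c_\gamma\Theta}\,\rho^t\,\delta_0
$$
*for all $\Lambda\in\mathcal F$ with $d_e(\Lambda)\le k$, all $b,x_0\in\mathbb R^d$ and all $t\ge0$.*

Table 1 lists the resulting bounds for three families. In particular, tuning $O(k)$ groupwise penalties on the sketch costs only a constant factor in the error, whatever the sizes of the groups.

| Family | Bound on $K_{2k}$ | Factor in front of $\rho^t$ |
|---|---|---|
| Diagonal, $k\le d$ | $\binom{d+2k}{2k}$ | $(ed/k)^{c_\gamma}$ |
| Diagonal and constant on each of $N$ groups | $\binom{N+2k}{2k}$ | $(2+N/k)^{c_\gamma}$ |
| $N$ arbitrary quadratic penalties | $\binom{d+N}{N}$ | $c_\gamma(2+d/N)^{c_\gamma N/k}$ |

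*Table 1. Theorem 4.1 with $m\ge(1+\gamma)k/\rho$ and $\delta=e^{-k}$.*

The level $k$ need not be chosen in advance. Each regularizer obtains the rate given by its own effective dimension.

**Corollary 4.2.** *Let $\gamma\in(0,1]$, let $k_0$ be an integer with $c_\gamma\le k_0\le d$, and let $S$ be a Gaussian embedding with any number $m$ of rows. With probability at least $1-2e^{-k_0}$, for all diagonal $\Lambda\succ0$ and all $b,x_0,t$,*
$$
\delta_t\le\Big(\frac{ed}{k}\Big)^{c_\gamma}\Big(\frac{(1+\gamma)k}{m}\Big)^t\delta_0,\qquad k=\max\{\lceil d_e(\Lambda)\rceil,k_0\}.
$$

For $n\ge d$ and $m=4k$, each new regularizer with $d_e\le k$ is thus handled to relative accuracy $\varepsilon$ in time $O(dk^2+nd\log(ed/(k\varepsilon)))$, without forming a new sketch.

### 4.1. Choosing the Sketch Size

The condition $d_e(\Lambda)\le k$ can be checked from the sketch, through the quantity
$$
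\widehat d_e(\Lambda):=\operatorname{tr}(SAH_S^{-1}A^\top S^\top).
$$

**Proposition 4.3.** *In the setting of Theorem 3.2, suppose that $\Theta\le k/c_\gamma$. With probability at least $1-3\delta$, the conclusion of that theorem holds, and every $\Lambda\in\mathcal F$ satisfies*
$$
d_e\le k/40\ \Longrightarrow\ \widehat d_e\le k/10\ \Longrightarrow\ d_e\le k .
$$

For diagonal regularizers and $\delta=e^{-k}$, the hypothesis holds once $k\ge k_0\asymp\log d$. One may then try $k=k_0,2k_0,4k_0,\dots$ on the rescaled leading rows of a sufficiently large stored sketch, and stop when $\widehat d_e\le k/10$. By a union bound over these levels, with probability $1-O(e^{-k_0})$ the search ends with $d_e\le k\le\max\{k_0,80d_e\}$ for every $\Lambda$. This is a version of the doubling scheme of [12] that remains valid when $\Lambda$ depends on $S$.

### 4.2. Proofs of Results in Section 4

#### 4.2.1. Proof of Theorem 4.1

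Let $s=\sqrt\rho$ and $a=(1-s)^2\ge\gamma^2/4$. The interval $\mathcal I_\rho$ has left endpoint $a$ and length $4s$. Number the eigenvalues outside it as $\lambda_1,\dots,\lambda_\ell$, with distances $\tau_1\ge\dots\ge\tau_\ell>0$, and put $\tau=\sum_i\tau_i$. By (3.1), $\ell\le c_\gamma\Theta$ and $\tau\le c_\gamma s\Theta$. By (F1), it suffices to find an admissible $Q$ with
$$
\max_i|Q(1/\lambda_i)|\le2s^te^{O_\gamma(\Theta)}.
$$

*Case $t\ge\ell$.* Take $Q(x)=Q_0(x)\prod_{i\le\ell}(1-\lambda_ix)$, where $Q_0$ is the Chebyshev polynomial of degree $t-\ell$ for $\{1/\lambda:\lambda\in\mathcal I_\rho\}$, normalized by $Q_0(0)=1$. On that interval $|Q_0|\le2s^{t-\ell}$. We have $Q(1/\lambda_i)=0$ for $i\le\ell$. For $\lambda\in\mathcal I_\rho$,
$$
|Q(1/\lambda)|\le2s^{t-\ell}\prod_{i\le\ell}\frac{4s+\tau_i}{a}\le2s^t\,(4/a)^\ell\,e^{\tau/(4s)}.
$$

*Case $2\tau/a\le t<\ell$.* Take $Q(x)=\prod_{i\le t}(1-\lambda_ix)$. Every remaining eigenvalue $\lambda$ is within $\tau_t\le\tau/t\le a/2$ of $\mathcal I_\rho$. Hence $\lambda\ge a/2$, and $|\lambda-\lambda_i|\le4s+2\tau_i$ for $i\le t$. This gives
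$$
|Q(1/\lambda)|\le s^t\,(8/a)^\ell\,e^{\tau/(2s)}.
$$

*Case $t<2\tau/a$.* Take $Q=1$. Since $s\log(1/s)\le1/2$, we have $s^{-t}\le e^{c_\gamma\Theta/a}$. ∎

#### 4.2.2. Proof of Corollary 4.2

If $(1+\gamma)k\ge m$, the claim follows from $\delta_t\le\delta_0$. For every other integer $k\in[k_0,d]$, apply Theorem 4.1 with $\gamma/4$ in place of $\gamma$, with $\rho=(1+\gamma/4)k/m\le1-\gamma/4$, and with $\delta=e^{-k}$. Then use (3.2). The failure probabilities sum to at most $2e^{-k_0}$. ∎

#### 4.2.3. Proof of Proposition 4.3

For independent standard Gaussians $g_i$ and a nonnegative vector $v$, the Laurent–Massart inequality [13] states that
$$
\Big|\sum_iv_i(g_i^2-1)\Big|\le2\|v\|_2\sqrt x+2\|v\|_\infty x
$$
with probability at least $1-2e^{-x}$. Take $x=\log(K_{2k}/\delta)\le m\Theta$. With probability at least $1-2\delta$, all $\alpha\in\mathcal A_{2k}$ satisfy
$$
|\operatorname{tr}(SP_\alpha S^\top)-\operatorname{tr}P_\alpha|\le2\sqrt{2k\Theta}+2\Theta\le k/100.
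$$
If $d_e\le k$, then (2.2) with $r=2k$ and $\mathbb P(\xi<2k)\ge1/2$ gives
$$
d_e/2-k/100\le\operatorname{tr}(SMS^\top)\le2d_e+k/50. \tag{4.1}
$$
Write $C_S=G+X$ with $G=H^{-1/2}\Lambda H^{-1/2}$. Then $0\prec G\preceq I$ and $X\succeq0$, and
$$
\operatorname{tr}X=\operatorname{tr}(SMS^\top),\qquad d_e=d-\operatorname{tr}G,\qquad\widehat d_e=\operatorname{tr}(C_S^{-1}X)=d-\operatorname{tr}(C_S^{-1}G).
$$
Since $C_S^{-1}\succeq(I+X)^{-1}\succeq I-X$, we get $\widehat d_e\le d_e+\operatorname{tr}X\le3d_e+k/50$. This proves the first implication.

For the second, work in an eigenbasis of $C_S$, where $0\le X_{ii}\le\lambda_i$. Then $X_{ii}/\lambda_i\ge\frac14(X_{ii}-(\lambda_i-4)_+)$. If $d_e=k$, summing and using (3.1) and (4.1) gives
$$
\widehat d_e\ge\tfrac14\big(0.49k-O_\gamma(\Theta)\big)>k/10.
$$
If $d_e(\Lambda)>k$, choose $z>1$ with $d_e(z\Lambda)=k$. Then $\widehat d_e(\Lambda)\ge\widehat d_e(z\Lambda)>k/10$. ∎

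## 5. Lower Bounds

In this section $A=I_d$. Then $M=(I+\Lambda)^{-1}$ is an arbitrary diagonal matrix with entries in $(0,1)$, and
$$
C_S-I=M^{1/2}S^\top SM^{1/2}-M.
$$
The first bound is the usual packing argument of compressed sensing, and it holds for every sketching matrix.

**Proposition 5.1.** *Let $k<d$ be a positive even integer. For every $S\in\mathbb R^{m\times d}$,*
$$
\sup\{\kappa(C_S):\ \Lambda\succ0\text{ diagonal},\ d_e(\Lambda)\le k\}\ \ge\ \frac13\Big(\frac d{2k}\Big)^{k/(4m)}.
$$

A bounded condition number therefore requires $m\gtrsim k\log(d/(2k))$. When $m=O(k)$, the IHS with the best constant step size needs a number of iterations polynomial in $d/k$ in the worst case. With a Gaussian sketch of the same order of size, PCG needs a logarithmic number.

The second bound shows that the factor in Corollary 4.2 has the right form. It applies even if the rate is relaxed to $2k/m$.

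**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $d\to\infty$ with $k\ge\log^4d$ and $10^5k\le m\le d^{1/6}$, and let $S$ be a Gaussian embedding. With probability tending to one, there are a diagonal $\Lambda\succ0$ with $d_e(\Lambda)\le k$, a vector $b\neq0$ and a time $t\asymp\log d$ such that PCG started at $x_0=0$ satisfies*
$$
\delta_t\ge d^{\,c}\,(2k/m)^t\,\delta_0 .
$$

### 5.1. Proofs of Results in Section 5

#### 5.1.1. Proof of Proposition 5.1

Let $\bar\kappa$ be the supremum. Let $M$ tend to the projector onto a set $T$ of at most $k$ coordinates. Then $C_S$ tends to the direct sum of $S_T^\top S_T$ and an identity matrix. Hence
$$
\bar\kappa^{-1}\|u\|_2^2\le\|Su\|_2^2\le\bar\kappa\|u\|_2^2\qquad\text{for all $k$-sparse } u.
$$
There are at least $(d/(2k))^{k/4}$ subsets of $[d]$ of size $k/2$ with pairwise intersections smaller than $k/4$ [8, Lemma 10.12]. Their normalized indicator vectors are at mutual distances larger than $1$. The images under $S$ lie in a ball of radius $\bar\kappa^{1/2}$ and are $\bar\kappa^{-1/2}$-separated. Comparing volumes gives $(d/(2k))^{k/4}\le(1+2\bar\kappa)^m\le(3\bar\kappa)^m$. ∎

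#### 5.1.2. Proof of Theorem 5.2

We use $\Lambda$ to create order $\log d$ evenly spaced eigenvalues. Set
$$
\varrho=k/m,\qquad\theta=\sqrt{\tfrac12\log d},\qquad j=\lfloor\theta^2/20000\rfloor,\qquad v=\mathbb E[g^2\mid g\ge\theta]-1\ge\theta^2,
$$
where $g$ is a standard Gaussian. For $a=1,\dots,j$, define
$$
y_a=50\sqrt\varrho\,\Big(1+\frac aj\Big),\qquad z_a=\frac{y_a^2}{1+y_a},\qquad k'=\frac{m\sum_az_a}{v+j},\qquad k_a=\frac{mz_a-k'}{v}.
$$
Then $y_a<1/3$ and $k\le mz_a\le10^4k$. Consequently $k'\le k/2$, $k_a>0$ and $\sum_ak_a=k'$.

*Choice of the regularizer.* Let $s_1,\dots,s_d$ be the columns of $S$. Let $S_0=[s_1,\dots,s_j]$, and let $U=[u_1,\dots,u_j]$ be its orthonormal polar factor. By (F2), $\|S_0-U\|_2=O_{\mathbb P}(\sqrt{j/m})$.

Split the other columns into $j$ fixed groups of size at least $d/(2j)$. Given $U$, the columns in group $a$ independently satisfy $\sqrt m\langle u_a,s_i\rangle\ge\theta$ with probability $d^{-1/4-o(1)}$. With probability tending to one, every group contains at least $n_0=\lceil d^{2/3}\rceil\ge m^4$ such columns. Retain the first $n_0$ in each group.

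Set $M_{ii}=1$ for $i\le j$, set $M_{ii}=k_a/n_0$ on the retained columns of group $a$, and set $M_{ii}=0$ elsewhere. Then $\operatorname{tr}M=j+k'<k$ for large $d$.

*The spectrum.* Condition on $U$ and on the retained indices. The retained columns are independent. Those in group $a$ have second moment $(I+v\,u_au_a^\top)/m$, and $\mathbb E\|s_i\|_2^4=O(1)$. Thus $Z=\sum_{i>j}M_{ii}s_is_i^\top$ has mean
$$
\bar Z=\frac1m\Big(k'I+v\sum_ak_au_au_a^\top\Big),\qquad\text{with }\bar Zu_a=z_au_a,
$$
and $\|Z-\bar Z\|_F=O_{\mathbb P}(k/\sqrt{n_0})=O_{\mathbb P}(1/m)$. In particular, $\|Z^{1/2}-\bar Z^{1/2}\|_2=O_{\mathbb P}(m^{-1/2})$.

In $C_S-I$, dropping the entries of the term $-M$ with $i>j$ is a perturbation of norm at most $1/m$. The resulting matrix has the same nonzero eigenvalues as
$$
\begin{pmatrix}S_0^\top S_0-I&S_0^\top Z^{1/2}\\Z^{1/2}S_0&Z\end{pmatrix}.
$$
Replacing $(S_0,Z)$ by $(U,\bar Z)$ changes this matrix by $O_{\mathbb P}(\sqrt{j/m})$ in norm. After the replacement, it has the invariant blocks
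$$
\begin{pmatrix}0&\sqrt{z_a}\\\sqrt{z_a}&z_a\end{pmatrix},
$$
whose top eigenvalues are the $y_a$.

Since $j^3/k\to0$, the total perturbation is $o_{\mathbb P}(\sqrt\varrho/j)$. With probability tending to one, $C_S$ therefore has eigenvalues $\lambda_1,\dots,\lambda_j\in(1,2)$ with
$$
|\lambda_a-\lambda_{a'}|>25\sqrt\varrho\,|a-a'|/j\qquad(a\ne a').
$$
These strict inequalities, and $\operatorname{tr}M<k$, persist when the entries of $M$ are moved slightly into $(0,1)$. This defines $\Lambda$.

*The error of PCG.* Choose $b$ so that $H^{1/2}x^*$ is the sum of the $j$ corresponding unit eigenvectors, and let $t=j-1$. For any $Q$ of degree at most $t$ with $Q(0)=1$, Lagrange interpolation gives
$$
1\le\sum_a|Q(1/\lambda_a)|\prod_{a'\ne a}\frac{\lambda_a}{|\lambda_a-\lambda_{a'}|}
\le\max_a|Q(1/\lambda_a)|\,\Big(\frac{2j}{25\sqrt\varrho}\Big)^t\,\frac{2^t}{t!}.
$$
Since $(t+1)^t/t!\le e^t$, we obtain $\max_a|Q(1/\lambda_a)|\ge(25\sqrt\varrho/(4e))^t$. By (F1),
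$$
\frac{\delta_t}{\delta_0}\ge\frac{(5\varrho)^t}{j}=\frac{2.5^{\,t}}{j}\,(2k/m)^t,
$$
and $2.5^{\,t}/j\ge d^{\,c}$ for large $d$. ∎

## References

1. H. Avron, K. L. Clarkson and D. P. Woodruff, *Sharper bounds for regularized data fitting*, APPROX/RANDOM, 2017.
2. O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. 48, 1986.
3. R. Bhatia, *Matrix Analysis*, Springer, 1997.
4. E. J. Candès, Y. C. Eldar, D. Needell and P. Randall, *Compressed sensing with coherent and redundant dictionaries*, Appl. Comput. Harmon. Anal. 31, 2011.
5. M. B. Cohen, J. Nelson and D. P. Woodruff, *Optimal approximate matrix product in terms of stable rank*, ICALP, 2016.
6. M. Dereziński, C. Musco and J. Yang, *Faster linear systems and matrix norm approximation via multi-level sketched preconditioning*, arXiv:2405.05865.
7. *Finite-time Hessian sketching below the effective-dimension threshold*, arXiv:2612.31865.
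8. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
9. M. Hardt and D. P. Woodruff, *How robust are linear sketches to adaptive inputs?*, STOC, 2013.
10. F. Krahmer and R. Ward, *New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property*, SIAM J. Math. Anal. 43, 2011.
11. J. Lacotte and M. Pilanci, *Optimal randomized first-order methods for least-squares problems*, ICML, 2020.
12. J. Lacotte and M. Pilanci, *Fast convex quadratic optimization solvers with adaptive sketching-based preconditioners*, arXiv:2104.14101.
13. B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist. 28, 2000.
14. M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.
15. A. Magen and A. Zouzias, *Near optimal dimensionality reductions that preserve volumes*, APPROX/RANDOM, 2008.
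16. M. Meier and Y. Nakatsukasa, *Randomized algorithms for Tikhonov regularization in linear least squares*, arXiv:2203.07329.
17. M. Mutný, M. Dereziński and A. Krause, *Convergence analysis of block coordinate algorithms with determinantal sampling*, AISTATS, 2020.
18. I. K. Ozaslan, M. Pilanci and O. Arikan, *Regularized momentum iterative Hessian sketch for large scale linear system of equations*, arXiv:1912.03514.
19. G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–1981.
20. M. Pilanci and M. J. Wainwright, *Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares*, J. Mach. Learn. Res. 17, 2016.
21. A. Rodomanov and D. Kropotov, *A randomized coordinate descent method with volume sampling*, SIAM J. Optim. 30, 2020.
22. M. Rudelson and S. Zhou, *Reconstruction from anisotropic random measurements*, IEEE Trans. Inform. Theory 59, 2013.
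23. D. P. Woodruff and S. Zhou, *The adversarial robustness of sketching and streaming algorithms*, arXiv:2607.14432.
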